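# An exact scaling law for the value of feedback when feedforward messages are cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain can save energy by telling its sensors what to expect, but its predictions travel over a channel that is itself noisy and costly. Boominathan and Pitkow studied this tradeoff for a stable scalar Gauss–Markov world and a memoryless sensor. Among linear strategies, they found feedback useful only when its noise cost $U_b$ is below the feedforward noise cost $U_f$. Here we optimize over all causal strategies on the same architecture, in the limit $U_f\to0$ with the world fixed. We determine, to leading order, the optimal cost in excess of the Kalman error and the energy of the channel noise. The price that matters is much larger than $U_f$. Feedback saves a fraction $1-\Psi(\lambda)+o(1)$ of the excess cost, where $\lambda$ is proportional to $U_b\log(1/U_f)/\sqrt{U_f}$ and $\Psi$ is the value of a noiseless quantization problem. This optimum is attained by digital feedback, in which an integer selects one of finitely many tuning curves. The limiting saving is positive for every finite $\lambda$, and we find its exact asymptotic decay. Some strictly positive saving persists up to a constant times $\sqrt{U_f}$.

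## 1 Introduction

Predictive coding saves feedforward activity by removing what is already known from a sensory signal [1, 2]. When the knowledge resides in a higher area, it must first be sent to the sensor. Boominathan and Pitkow [3] put noise and an energy cost on that feedback message and asked when it is worth sending. Each channel in their model is summarized by its *noise cost*, the product of its energy weight and its noise variance. They found a phase transition between useful and useless feedback, with a boundary that lies below the diagonal $U_b=U_f$. Their optimization is over linear strategies, which leaves open how much of this picture is forced by the architecture.

Here we answer that question in the limit of cheap feedforward messages. We keep the world, the two channels, the memoryless sensor and the quadratic costs, and allow every computation to be nonlinear and time-varying. We prove a lower bound on the cost of every such strategy and construct strategies that match it, including the leading constant. The value of feedback changes on the scale

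$$U_b\asymp\frac{\sqrt{U_f}}{\log(1/U_f)} .$$

Well below this scale, feedback is as good as free to leading order. Well above it, no strategy gains at leading order from feedback. On the scale itself, the benefit decreases continuously and never reaches zero. In particular, feedback can be worth sending when it is more expensive than feedforward signaling by an arbitrarily large factor.

The reason is that a linear sensor passes feedback noise into its output, whereas a sensor that receives one of a few discrete levels can remove that noise. The feedback energy then needs to grow only logarithmically with the feedforward signal-to-noise ratio (SNR). Most of our work goes into showing that no other use of feedback does better.

## 2 Related work

The closest work is [3], whose model we use. Linear coding with noisy feedback goes back to Elias [4] and Butman [5]. Nam *et al.* [6] recently showed that the Elias–Butman bound for one Gaussian symbol is asymptotically attained by linear codes, and Gattami [7] studied the communication of a dynamical state with noisy feedback. Among nonlinear schemes, Kim *et al.* [8] bounded the error exponent for one bit sent with active noisy feedback. Ben-Yishai and Shayevitz [9] used modulo arithmetic to approach capacity when the feedback SNR sufficiently exceeds the feedforward SNR. These problems allow a transmitter with memory. Our sensor has none, and the feedback SNR in our strategies is far below the feedforward SNR.

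Without feedback, the brain's prediction is side information available only to the decoder. Nonlinear zero-delay codes can exploit it at finite SNR [10, 11], so our lower bound must account for them. The argument is modeled on confusability in zero-error source coding [12, 13]. In our setting confusability is set by a Gaussian testing distance, which the brain can increase by spending energy.

We also borrow erasure decoding from Forney [14], rare high-energy signals from feedback schemes such as [8], and the inverse-square-slope distortion of companding from Bennett [15]. Revealing an auxiliary Gaussian variable to create conditional independence is a device used in [16, 17]. To our knowledge, none of these works determines the value of priced feedback over all strategies in the model of [3].

## 3 Defining the problem

The world and its observations form a stationary process indexed by $t\in\mathbb Z$:

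$$x_t=Ax_{t-1}+\eta^{\rm p}_t,\qquad o_t=Cx_t+\eta^{\rm o}_t .$$

The noises are independent, centered, white and Gaussian, with variances $\sigma_{\rm p}^2>0$ and $\sigma_{\rm o}^2\ge0$. We assume $0<|A|<1$ and $C\ne0$, and choose units so that $\operatorname{Var}o_t=1$. These parameters are fixed in all limits.

A *strategy* specifies, for each $t\ge1$, arbitrary Borel functions

$$
\begin{aligned}
p_t&=p_t(y_1,\dots,y_{t-1}) &&\text{feedback message}\\
v_t&=p_t+n^{\rm b}_t &&\text{noisy feedback}\\
\Delta_t&=F_t(o_t,v_t) &&\text{feedforward message}\\
y_t&=\Delta_t+n^{\rm f}_t &&\text{noisy feedforward}\\
\hat x_t&=\hat x_t(y_1,\dots,y_t) &&\text{estimate.}
\end{aligned}
$$

The channel noises are white, Gaussian, and independent of each other and of the world. We scale both to unit variance, so that the energy weights equal the noise costs $U_b$ and $U_f$. The total cost is

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[(x_t-\hat x_t)^2+U_b\,v_t^2+U_f\,y_t^2\big].$$

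The Kalman estimate and the ideal prediction of the observation are

$$\mu_t=\mathbb E[x_t\mid o_{\le t}]=\sum_{j\ge0}a_j\,o_{t-j},\qquad Z_t=\mathbb E[o_t\mid o_{<t}]=CA\mu_{t-1},$$

where the $a_j$ decay geometrically. The world enters the limiting cost only through

$$\kappa^2=\sum_j a_j^2,\qquad \rho^2=\operatorname{Var}Z_t\in(0,1),\qquad \sigma^2=1-\rho^2 .$$

For noiseless observations, $\kappa^2=\operatorname{Var}x_t$ and $\rho=|A|$.

Every strategy pays $\mathbb E(x_t-\mu_t)^2+U_b+U_f$. We call the remainder the *excess cost*, and write it as $2\kappa\sqrt{U_f}\,J$. For $0<U_f<1$, put

$$s^2=\frac{\kappa}{\sqrt{U_f}},\qquad \ell^2=\log\frac1{U_f},\qquad \lambda=\frac{U_b\log(1/U_f)}{2\kappa\sqrt{U_f}}. \tag{1}$$

Then $e^{-\ell^2/2}=\kappa/s^2$, and orthogonality gives

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\left[\frac{s^2}{2\kappa^2}(\mu_t-\hat x_t)^2+\frac{\Delta_t^2}{2s^2}+\lambda\frac{p_t^2}{\ell^2}\right]. \tag{2}$$

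Let $J^*(U_f,\lambda)$ be the infimum of $J$ over all strategies. Let $J^*(U_f,\infty)$ be the infimum over strategies without feedback, meaning $p_t\equiv0$.

## 4 Method: Predictions as labels

We reduce Eq 2 to a problem with no time and no channel noise. A *tuning curve* is a one-to-one map $f:\mathbb R\to\mathbb R$ that is affine on each of finitely many intervals partitioning $\mathbb R$.

Let $Z\sim\mathcal N(0,\rho^2)$, and let $X-Z\sim\mathcal N(0,\sigma^2)$ be independent of $Z$. A *design* consists of a random label $K$ with finitely many integer values, such that $(Z,K)$ is independent of $X-Z$, and a tuning curve $f_k$ for each value $k$. Define

$$\Psi(\lambda)=\inf_{\text{designs}}\left\{\frac12\,\mathbb E\left[\frac1{f_K'(X)^2}+f_K(X)^2\right]+\lambda\operatorname{Var}K\right\},\qquad \Psi(\infty)=1. \tag{3}$$

To use a design, the brain quantizes its prediction to $K$ and sends approximately $\ell(K-\mathbb EK)$. The sensor recovers $K$ and replies with $s f_K(o_t)$. The three terms in Eq 3 are then the inference, feedforward and feedback costs.

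The spacing $\ell$ comes from the cost of a mistake. A wrong label causes an error of order one, so its probability should be below $s^{-2}$, which is of order $e^{-\ell^2/2}$. Rounding to the nearest level would need a spacing of $2\ell$. Our sensor instead accepts a label only when its input is close to a level, and otherwise sends a rare, loud message that the brain can read without any label. This halves the spacing.

The lower bound recovers a design from an arbitrary strategy. After reducing to a single time step, we show that an accurate decoder for one feedback value still works, coarsely, for all feedback values within distance almost $\ell$. This groups the feedback values into classes that can be labeled by integers. Within a class, different observations must use disjoint parts of the feedforward range, and the sizes of those parts define a tuning curve.

## 5 Results

### 5.1 The optimal cost over all strategies

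**Theorem 1.** *Fix a world as in Section 3. Then*

$$\lim_{U_f\to0}\ \sup_{0\le\lambda\le\infty}\big|J^*(U_f,\lambda)-\Psi(\lambda)\big|=0 .$$

*That is, the optimal excess cost is $2\kappa\sqrt{U_f}\,(\Psi(\lambda)+o(1))$, uniformly in $U_b\ge0$.*

The lower bound is proved in Appendix A.1–A.4, and it also holds if the brain and sensor share independent randomness. The construction is in Appendix A.5, and Appendix A.6 combines the two. The next theorem, proved in Appendix A.7, describes the limit.

**Theorem 2.** *The function $\Psi$ is concave on $[0,\infty)$ and continuous on $[0,\infty]$. It increases strictly from $\Psi(0)=\sigma$ to $\Psi(\infty)=1$. As $\lambda\to0$,*

$$(1-o(1))\,\rho\sqrt{\frac{\lambda}{\pi e\,\sigma}}\ \le\ \Psi(\lambda)-\sigma\ \le\ (1+o(1))\,\rho\sqrt{\frac{\lambda}{6\sigma}} . \tag{4}$$

*As $\lambda\to\infty$,*

$$1-\Psi(\lambda)\ \sim\ \frac{\rho^3}{\sqrt{\pi\lambda}}\exp\left(-\frac{\lambda-(1-\sigma)^2/2}{\rho^2}\right). \tag{5}$$

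### 5.2 Conditions for feedback to be useful

By Theorems 1 and 2, feedback saves a fraction $1-\Psi(\lambda)+o(1)$ of the best excess cost attainable without it. Let $U_f\to0$ with $U_b$ varying arbitrarily. Then:

- The fraction saved tends to its free-feedback value $1-\sigma$ if and only if $U_b\log(1/U_f)/\sqrt{U_f}\to0$.
- The fraction saved tends to zero if and only if $U_b\log(1/U_f)/\sqrt{U_f}\to\infty$.

If any strict improvement counts as useful, as it does in [3], feedback survives for a further logarithmic factor (Appendix A.8).

**Theorem 3.** *For each world as in Section 3 there is $c>0$ such that, for all sufficiently small $U_f$ and all $U_b\le c\sqrt{U_f}$,*

$$J^*(U_f,\lambda)<J^*(U_f,\infty).$$

For comparison, the linear restriction reported in [3] can be checked directly. Suppose $\Delta_t=Dv_t+Eo_t$. Then $y_t-Dp_t$ is $Eo_t$ plus white noise of variance $1+D^2$. The brain can therefore make equally good estimates without feedback if the sensor sends $Eo_t/\sqrt{1+D^2}$. By Cauchy–Schwarz,

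$$\frac{(Eo_t)^2}{1+D^2}\le(Eo_t+Dp_t)^2+p_t^2,$$

so this replacement costs no more when $U_b\ge U_f$.

Consequently, throughout the range $U_f\le U_b=o\big(\sqrt{U_f}/\log(1/U_f)\big)$, every such linear strategy has $J\ge1-o(1)$, while the optimum is $\sigma+o(1)$. For noiseless observations the same ratio holds for the total cost. Linear strategies then lose a factor approaching $1/\sqrt{1-A^2}$, which is arbitrarily large for slow worlds.

### 5.3 Transitions in the strategy

The proof of Theorem 2 identifies a simple design at each end of the scale. For small $\lambda$, the brain sends a uniformly quantized prediction and the sensor subtracts it. This gives the upper bound in Eq 4, whose constant is within a factor $1.2$ of the lower bound.

For large $\lambda$, three labels suffice to attain Eq 5. The brain stays silent unless its prediction exceeds about $\sqrt{2\lambda}$ in magnitude, and then it sends the sign. The sensor responds by shifting its tuning curve and raising its gain. As the price increases, these messages keep their amplitude and become rarer. At every finite $\lambda$, some predictions are extreme enough to pay for a message.

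## 6 Discussion

In the model of [3], the requirement that feedback be cheaper than feedforward signaling comes from the linear strategy class. It is not imposed by the architecture. A sensor that can threshold its feedback benefits from a pathway with a much higher noise cost, and Theorem 1 gives the limit of this improvement when feedforward messages are cheap. The designs in Section 5.3 also suggest what expensive but efficient feedback could look like: infrequent signals of fixed size that switch the sensor's operating range.

**Limitations.** Our results concern $U_f\to0$ in a fixed scalar world, and Theorem 1 gives no rate of convergence. The function $\Psi$ is characterized by an infimum, and we have no closed form at intermediate $\lambda$. The sensor is memoryless, and energy is charged on average, which permits rare loud messages. Theorem 3 uses the convention of [3] that feedback noise is paid for even when no message is sent. Theorem 1 does not depend on that convention, because $U_b=o(\sqrt{U_f})$ for bounded $\lambda$. Finally, we do not prove that $\sqrt{U_f}$ is the largest order of price at which a strictly positive saving is possible.

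## A Appendix

We write $\varphi_a$ for the $\mathcal N(0,a^2)$ density and $\Phi$ for the standard normal distribution function. The limit $U_f\to0$ is the limit $s\to\infty$, with $\ell^2\sim4\log s$. In a term $O(s^{-\varepsilon})$, the exponent $\varepsilon>0$ may decrease from line to line.

### A.1 Reducing the tracking problem to a single step

Fix $\tau\in(0,\sigma)$. A *single-step strategy* consists of Borel maps $F,G$ and real random variables $(X,Z,S,P)$ such that:

1. $Z\sim\mathcal N(0,\rho^2)$, and $X-Z\sim\mathcal N(0,\sigma^2)$ is independent of $(Z,P)$.
2. $X-S\sim\mathcal N(0,\tau^2)$ is independent of $(Z,S,P)$.

With further independent standard normals $N_{\rm b},N_{\rm f}$, put

$$\Delta=F(X,P+N_{\rm b}),\qquad Y=\Delta+N_{\rm f},\qquad \hat X=G(S,P,Y).$$

Let $V(s,\lambda)$ be the infimum of

$$\frac{s^2}{2}\mathbb E(X-\hat X)^2+\frac{\mathbb E\Delta^2}{2s^2}+\lambda\frac{\mathbb EP^2}{\ell^2}, \tag{6}$$

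where $\lambda=\infty$ means that $P=0$.

**Lemma A.1.** *For some $\tau\in(0,\sigma)$ depending only on the world, $J^*(U_f,\lambda)\ge V(s,\lambda)$ for all $U_f\in(0,1)$ and $\lambda\in[0,\infty]$.*

*Proof.* Fix a strategy and a horizon $T$, and let $O=(o_1,\dots,o_T)$. The innovations $o_t-Z_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $o_{\le0}$. Given $o_{\le0}$, they equal $BO$ plus a constant vector. Here $B$ is unit lower triangular, with norm at most $\beta=1+|CA|\sum_j|a_j|$. Hence $O$ is conditionally Gaussian with precision matrix

$$\Lambda=B^\top B/\sigma^2\preceq(\beta^2/\sigma^2)I.$$

Put $\tau=\sigma/(2\beta)$ and $\Gamma=(\tau^{-2}I-\Lambda)^{1/2}O+\zeta$, where $\zeta$ is a new standard Gaussian vector. Let $\mathcal G$ be generated by $o_{\le0}$ and $\Gamma$. Given $\mathcal G$, the precision of $O$ is $\tau^{-2}I$. The $o_t$ are therefore conditionally independent with laws $\mathcal N(S_t,\tau^2)$, for some $\mathcal G$-measurable $S_t$.

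Given $\mathcal G$ and $O$, the density of $(y_1,\dots,y_T)$ is

$$\prod_{t=1}^T q_t(y_t\mid o_t,p_t),\qquad q_t(y\mid o,p)=\mathbb E\,\varphi_1\big(y-F_t(o,p+N_{\rm b})\big).$$

Each $p_t$ is a function of earlier $y$'s. So the $o_t$ remain independent given $\mathcal G$ and all the $y$'s, with densities proportional to $\varphi_\tau(o-S_t)\,q_t(y_t\mid o,p_t)$.

Let $G_t(S_t,p_t,y_t)$ be the mean of this density, and put $D_t=\mathbb E(o_t-G_t)^2$. Conditional variances add, so

$$\mathbb E(\mu_t-\hat x_t)^2\ge\mathbb E\operatorname{Var}(\mu_t\mid\mathcal G,y_1,\dots,y_T)=\sum_{j<t}a_j^2D_{t-j}.$$

The pair $(Z_t,p_t)$ depends only on earlier observations and earlier channel noise. Thus $(o_t,Z_t,S_t,p_t)$, with $F_t$ and $G_t$, is a single-step strategy. For each $n<T$, the average in Eq 2 is consequently at least

$$\Big(\kappa^{-2}\sum_{j\le n}a_j^2\Big)\Big(1-\frac nT\Big)V(s,\lambda).$$

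Let $T\to\infty$ and then $n\to\infty$. The finite-horizon bound holds for each value of an independent random seed, so it also covers randomized strategies. ∎

We use this $\tau$ from now on.

### A.2 The single-step cost with absent or free feedback

**Lemma A.2.** *We have $V(s,\infty)\ge1-O(s^{-\varepsilon})$ and $V(s,0)\ge\sigma-O(s^{-\varepsilon})$.*

*Proof.* First let $P=0$, and put $D=\mathbb E(X-\hat X)^2$. We may assume that Eq 6 is at most $1$, so $D\le2/s^2$. Characteristic functions show that $S\sim\mathcal N(0,1-\tau^2)$. Hence there is $u\in[-2,2]$ for which the mean squared error conditional on $S=u$ is at most $4/s^2$.

For $R\ge2$ and $|x|\le R$, we have $\varphi_1(x)/\varphi_\tau(x-u)\le e^{2R^2/\tau^2}$. Estimating $X$ by $G(u,0,Y)$ clipped to $[-R,R]$ therefore gives

$$D_0:=\mathbb E\operatorname{Var}(X\mid Y)\le4s^{-2}e^{2R^2/\tau^2}+4\,\mathbb E[X^2;|X|>R].$$

Taking $R^2=\frac{\tau^2}{2}\log s$ yields $D_0=O(s^{-\varepsilon})$.

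The variable $S-(1-\tau^2)X$ is independent of $(X,Y)$, so

$$\mathbb E\operatorname{Var}(S\mid Y)=(1-\tau^2)\big(\tau^2+(1-\tau^2)D_0\big).$$

The Gaussian capacity and rate–distortion bounds [18] now give

$$\tfrac12\log(1+\mathbb E\Delta^2)\ge I(X;Y)=I(X;Y\mid S)+I(S;Y)\ge\tfrac12\log\frac{\tau^2}{D\,(\tau^2+D_0)} .$$

By the arithmetic–geometric mean inequality, Eq 6 is at least $(1+D_0/\tau^2)^{-1/2}-1/(2s^2)$. This proves the first bound. The argument did not use $Z$, and its constants depend only on $\tau$.

For $\lambda=0$, condition on $(Z,P)=(z,p)$ and replace $X,S$ by $(X-z)/\sigma,(S-z)/\sigma$. The conditional cost is $\sigma$ times a cost of the kind just bounded, with $s\sqrt\sigma$ in place of $s$ and $\tau/\sigma$ in place of $\tau$. Averaging gives the second bound. ∎

### A.3 Extracting integer labels from arbitrary feedback

This subsection and the next prove the main lower bound.

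**Proposition A.3.** *For $0<\lambda<\infty$, $\liminf_{s\to\infty}V(s,\lambda)\ge\Psi(\lambda)$.*

It suffices to consider a sequence of single-step strategies, with $s\to\infty$, along which

$$s^2\,\mathbb E(X-\hat X)^2\to\mathsf D,\qquad \mathbb E\Delta^2/s^2\to\mathsf E,\qquad \mathbb EP^2/\ell^2\to\mathsf B$$

with finite limits, and to show that $\Psi(\lambda)\le(\mathsf D+\mathsf E)/2+\lambda\mathsf B$.

Let $Q_{u,p}$ be the conditional law given $(S,P)=(u,p)$. Under this law, $(X,P+N_{\rm b},N_{\rm f})$ is Gaussian with mean $(u,p,0)$ and covariance $\operatorname{diag}(\tau^2,1,1)$. Fix a large integer $r$. Call $(u,p)$ *regular* if

$$|u|\le r,\qquad |p|\le r\ell,\qquad \mathbb E_{Q_{u,p}}\big(X-G(u,p,Y)\big)^2\le r^2/s^2 .$$

Let $\mathcal R$ be the event that $(S,P)$ is regular. Markov's inequality gives $\mathbb P(\mathcal R)\ge1-O(r^{-2})$, with a constant independent of $r$ and $s$.

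**Lemma A.4.** *For each strategy in the sequence, there are an integer-valued Borel function $K$ of $P$, with $|K|\le4r$, and Borel maps $d_k$, such that*

$$\operatorname{Var}K\le(1+O(1/r))\,\mathbb EP^2/\ell^2 \tag{7}$$

*and, for every fixed $\eta>0$,*

$$\mathbb P\big(\mathcal R,\ |d_K(Y)-X|>\eta\big)\to0\quad\text{as }s\to\infty. \tag{8}$$

*Proof.* Let $\Pi$ be the closure of the set of $p$ that occur in regular pairs. It is nonempty and compact. Put $b=(1-2/r)\ell$, and let $c_0$ be a point of $\Pi$ of least modulus. For $k\ge0$, let $c_{k+1}$ be the least point of $\Pi$ that is at least $c_k+b$, and let $c_{-k-1}$ be the greatest point that is at most $c_{-k}-b$. Stop in each direction when no such point exists.

Give $p\in\Pi$ the label $k>0$ if $p\in[c_k,c_k+b)$, and the label $k<0$ if $p\in(c_k-b,c_k]$. Give every other real number the label $0$. A point $p\in\Pi$ with label $k$ satisfies

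$$|p-c_k|<b,\qquad |c_0+bk|\le|p| .$$

For $k>0$, the second inequality follows from $-|p|\le c_0\le c_0+bk\le c_k\le p$. The case $k<0$ is symmetric, and the case $k=0$ holds by the choice of $c_0$.

Let $K$ be the label of $P$. Then $|K|\le2r\ell/b\le4r$. Since $c_0^2\,\mathbb P(P\in\Pi)\le\mathbb EP^2$,

$$b^2\operatorname{Var}K\le\mathbb E(c_0+bK)^2\le\mathbb EP^2+c_0^2\,\mathbb P(P\notin\Pi)\le\frac{\mathbb EP^2}{\mathbb P(P\in\Pi)} .$$

This proves Eq 7.

For each $c_k$, choose a regular pair $(u_k,p_k)$ with $|p_k-c_k|\le\ell/r$, and put $d_k(y)=G(u_k,p_k,y)$. Under $Q_{u_k,p_k}$, the event $\{|d_k(Y)-X|>\eta\}$ has probability at most $r^2/(\eta s)^2$.

Now let $(u,p)$ be any regular pair with label $k$. The Gaussian laws $Q_{u,p}$ and $Q_{u_k,p_k}$ have the same covariance, and the Mahalanobis distance between their means is at most $(1-1/r)\ell+2r/\tau$. The Neyman–Pearson lemma gives

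$$Q_{u,p}\big(|d_k(Y)-X|>\eta\big)\le\Phi\left(\Phi^{-1}\Big(\frac{r^2}{\eta^2s^2}\Big)+\Big(1-\frac1r\Big)\ell+\frac{2r}{\tau}\right).$$

The first term inside $\Phi$ is $-(1+o(1))\ell$, because $\ell^2\sim4\log s$. So the bound tends to zero, uniformly over regular pairs. This proves Eq 8. ∎

### A.4 Extracting tuning curves from an arbitrary sensor

*Proof of Proposition A.3.* Keep $r$ fixed. Pass to a subsequence along which $(X,Z,K)$ converges in law to $(X,Z,K^*)$. The pair $(Z,K^*)$ is still independent of $X-Z$. For each value $k$ of positive probability, $X$ has the continuous, positive sub-probability density

$$w_k(x)=\mathbb E[\varphi_\sigma(x-Z);K^*=k]$$

on the event $\{K^*=k\}$.

**Dividing the feedforward range.** Partition $[-r,r)$ into half-open intervals $I_i$ of length $\delta$, where $1/\delta$ is an integer. Put $w_{ki}=\delta^{-1}\int_{I_i}w_k$, and define

$$
\begin{aligned}
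R_{kij}&=\{y:\ d_k(y)\in I_i,\ \operatorname{dist}(y,sI_j)\le\sqrt s\},\\
\Omega'_{kij}&=\mathcal R\cap\{K=k,\ X\in I_i,\ \Delta\in sI_j\},\\
\Omega_{kij}&=\Omega'_{kij}\cap\{Y\in R_{kij}\}.
\end{aligned}
$$

The events $\Omega_{kij}$ are disjoint. On $\Omega'_{kij}\setminus\Omega_{kij}$, either $|N_{\rm f}|>\sqrt s$, or $|d_K(Y)-X|>\eta$, or $X$ lies within $\eta$ of an endpoint of $I_i$. Using Eq 8 and then letting $\eta\to0$ shows that $\mathbb P(\Omega'_{kij}\setminus\Omega_{kij})\to0$.

Pass to a further subsequence along which $\mathbb P(\Omega_{kij})\to m_{kij}$ and $|R_{kij}|/s\to L_{kij}$, where $|\cdot|$ denotes Lebesgue measure. For fixed $k$ and $j$, the sets $R_{kij}$ are disjoint. Together with Markov's inequality for $X$ and $\Delta/s$, this gives

$$\sum_iL_{kij}\le\delta,\qquad \sum_jm_{kij}\le\delta w_{ki},\qquad \sum_{k,i,j}m_{kij}\ge1-O(r^{-2}). \tag{9}$$

Since $y^2$ varies by at most $2r\delta$ on each interval,

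$$\sum_{k,i,j}m_{kij}\sup_{y\in I_j}y^2\le\mathsf E+2r\delta . \tag{10}$$

**Bounding the error on each part.** Fix a triple with $m_{kij}>0$, and abbreviate $\Omega=\Omega_{kij}$. Put $\alpha^2=\mathbb E[(X-\hat X)^2\mid\Omega]$. This is positive, since $X$ has a density given $(S,P,Y)$. Let $\bar w(u)=\delta^{-1}\int_{I_i}\varphi_\tau(x-u)\,dx$, and consider

$$H=\frac{\bar w(S)\,\varphi_\alpha(X-\hat X)}{\varphi_\tau(X-S)\,\varphi_1(N_{\rm f})}.$$

The denominator is the density of $(X,Y)$ given $(S,P,N_{\rm b})$. Integrating the numerator over $x\in\mathbb R$ and then over $y\in R_{kij}$ gives

$$\mathbb E[H;\Omega]\le|R_{kij}|\;\mathbb E[\bar w(S);K=k]=|R_{kij}|\,(w_{ki}+o(1)).$$

On $\Omega$ we have $|X|,|S|\le r$, so $\bar w(S)\ge e^{-2r\delta/\tau^2}\varphi_\tau(X-S)$. Jensen's inequality for $\log H$, conditional on $\Omega$, yields

$$-\frac{2r\delta}{\tau^2}-\log\alpha-\frac12+\frac12\mathbb E[N_{\rm f}^2\mid\Omega]\le\log\frac{|R_{kij}|\,(w_{ki}+o(1))}{\mathbb P(\Omega)} .$$

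The event $\Omega'_{kij}$ is independent of $N_{\rm f}$ and differs from $\Omega$ with probability $o(1)$. Hence $\mathbb E[N_{\rm f}^2\mid\Omega]\to1$, and

$$\alpha\,|R_{kij}|\ge(1-o(1))\,e^{-2r\delta/\tau^2}\,m_{kij}/w_{ki}.$$

As $s\alpha$ is bounded, this forces $L_{kij}>0$. Summing the squared errors over the disjoint events gives

$$\sum_{m_{kij}>0}m_{kij}\left(\frac{m_{kij}}{w_{ki}L_{kij}}\right)^2\le e^{4r\delta/\tau^2}\,\mathsf D . \tag{11}$$

**Assembling the curves.** For each triple with $m_{kij}>0$, choose a half-open subinterval of $I_i$ with $w_k$-mass $m_{kij}$, and a half-open subinterval of $I_j$ with length $L_{kij}$. By Eq 9, for each $k$ the first intervals can be chosen disjoint, and so can the second. Let $f_k$ map each first interval onto its partner by an increasing affine map.

The first interval has length at most $(1+o_\delta(1))\,m_{kij}/w_{ki}$. Here $o_\delta(1)\to0$ as $\delta\to0$, because the finitely many functions $w_k$ are positive and continuous on $[-r,r]$ and were fixed before $\delta$. Let $\mathcal C$ be the event that $f_{K^*}(X)$ has been defined. Eqs 9–11 give

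$$\mathbb P(\mathcal C)\ge1-O(r^{-2}),\qquad \mathbb E\big[f_{K^*}'(X)^{-2}+f_{K^*}(X)^2;\ \mathcal C\big]\le\mathsf D+\mathsf E+o_\delta(1).$$

**Completing the curves.** Put $\theta=r^{-1/2}$. Compose each $f_k$ with the map that squeezes every unit interval $[n,n+1)$ affinely onto $[n,n+1-\theta)$. Send each unassigned $x\in[n,n+1)\subset[-r,r)$ to $n+1-\theta+\theta(x-n)$. Send each $x\notin[-r,r)$ to itself. The resulting maps are tuning curves.

On $\mathcal C$, the new integrand is at most $(1-\theta)^{-2}$ times the old one, plus $\theta$. This uses $(|f|+\theta)^2\le f^2/(1-\theta)+\theta$. Off $\mathcal C$, the integrand is at most $r+(|X|+1)^2$, which contributes $O(1/r)$ by Cauchy–Schwarz. With Eq 7, we obtain

$$\Psi(\lambda)\le\frac{\mathsf D+\mathsf E+o_\delta(1)}{2(1-\theta)^2}+(1+O(1/r))\,\lambda\mathsf B+O(r^{-1/2}).$$

Let $\delta\to0$ and then $r\to\infty$. ∎

### A.5 A strategy for any finite family of tuning curves

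Let $f_k$ be finitely many tuning curves indexed by integers. Suppose there are Borel maps $g_k$ and a constant $M\ge1$ such that $|f_k(x)|+|g_k(x)|\le M(\ell+|x|)$ and, away from breakpoints,

$$|f_k'(x)|\ge1/M,\qquad g_k(f_k(x)+e)=x+\frac{e}{f_k'(x)}\quad\text{for }|e|\le1/M. \tag{12}$$

Fix $\gamma\in(0,1)$ and a real offset $\bar k$, and define the levels $\pi_k=(1+2\gamma)\ell\,(k-\bar k)$. Start with $\hat x_0=0$. At time $t$:

1. The brain forms $\hat Z_t=CA\hat x_{t-1}$, chooses a label $K_t$ as a function of $\hat Z_t$, and sends $p_t=\pi_{K_t}$.
2. If $|o_t|\le\ell$ and $|v_t-\pi_k|\le\gamma\ell$ for some $k$, necessarily unique, the sensor sends $sf_k(o_t)$. Otherwise it sends the loud message $s(o_t+\ell^2\operatorname{sgn}o_t)$.
3. If $|y_t|<s\ell^2/2$, the brain sets $\hat o_t=g_{K_t}(y_t/s)$. Otherwise it sets $\hat o_t=y_t/s-\ell^2\operatorname{sgn}y_t$.
4. The estimate is $\hat x_t=\sum_{j<t}a_j\hat o_{t-j}$.

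**Lemma A.5.** *For any rule for choosing $K_t$, this strategy has $\limsup_t\mathbb E(\hat Z_t-Z_t)^2=O(s^{-2})$ and*

$$J\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\left[\frac{f_{K_t}'(o_t)^{-2}+f_{K_t}(o_t)^2}{2}+(1+2\gamma)^2\lambda(K_t-\bar k)^2\right]+O(s^{-\varepsilon}).$$

*The constants and $\varepsilon$ depend only on $M$, $\gamma$ and the world.*

*Proof.* The sensor fails to use $f_{K_t}$ only if $|o_t|>\ell$ or $|n^{\rm b}_t|>\gamma\ell$. This has probability $O(s^{-2\gamma^2})$. It uses a wrong curve only if $|n^{\rm b}_t|\ge(1+\gamma)\ell$, which has probability $O(s^{-2(1+\gamma)^2})$. Since $|\Delta_t|/s=O(\ell^2+|o_t|)$ always,

$$\mathbb E\Delta_t^2/s^2\le\mathbb Ef_{K_t}(o_t)^2+O(s^{-\varepsilon}).$$

Write $\hat o_t-o_t=\xi_t+e_t$, where $\xi_t=n^{\rm f}_t/(sf_{K_t}'(o_t))$. For large $s$, whenever $|n^{\rm f}_t|\le s/M$ the brain correctly recognizes whether the message was loud. In that case:

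- $e_t=0$ if the correct curve was used;
- $e_t=O(|n^{\rm f}_t|/s)$ if the message was loud;
- $e_t=O(\ell)$ if a wrong curve was used.

The event $|n^{\rm f}_t|>s/M$ has probability exponentially small in $s^2$, and on it $e_t=O(\ell^2+|o_t|+|n^{\rm f}_t|)$. Therefore $s^2\,\mathbb Ee_t^2=O(s^{-\varepsilon})$, uniformly in $t$.

The $\xi_t$ are mutually orthogonal, because $n^{\rm f}_t$ is centered and independent of $o_t$, $K_t$ and all earlier variables. The omitted tail $\sum_{j\ge t}a_jo_{t-j}$ tends to zero in $L^2$. Minkowski's inequality and $\sum_j|a_j|<\infty$ now give, for all large $t$,

$$s^2\,\mathbb E(\mu_t-\hat x_t)^2\le\sum_{j<t}a_j^2\,\mathbb E f_{K_{t-j}}'(o_{t-j})^{-2}+O(s^{-\varepsilon}).$$

The right side is bounded, which proves the claim about $\hat Z_t$. Averaging over $t$ and substituting into Eq 2 proves the bound on $J$. ∎

### A.6 Proof of Theorem 1

Fix $\lambda<\infty$ and a design. Shift the affine pieces of each curve slightly, so that the closures of their images are disjoint. This changes the value of the design arbitrarily little. Extend the inverse of each piece to a small neighborhood of its image, and interpolate linearly in between. This defines maps $g_k$ that satisfy the hypotheses of Appendix A.5 with $M$ independent of $s$.

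Put $\bar k=\mathbb EK$ and

$$\psi_k(z)=\tfrac12\,\mathbb E\big[f_k'(X)^{-2}+f_k(X)^2\mid Z=z\big]+\lambda(k-\bar k)^2 .$$

These functions are continuous and $O(1+z^2)$, and $\mathbb E\min_k\psi_k(Z)$ is at most the value of the design. Let $K_t$ minimize $\psi_k(\hat Z_t)$.

Since $o_t-Z_t$ is independent of $(Z_t,K_t)$, the expectation in Lemma A.5 is at most $(1+2\gamma)^2\,\mathbb E\psi_{K_t}(Z_t)$. By the first claim of that lemma,

$$\psi_{K_t}(Z_t)-\min_k\psi_k(Z_t)$$

tends to zero in probability as $t\to\infty$ and then $s\to\infty$. It is bounded by a constant times $1+Z_t^2$, so its expectation also tends to zero. Letting $\gamma\to0$ and optimizing the design gives $\limsup_{U_f\to0}J^*(U_f,\lambda)\le\Psi(\lambda)$.

For $\lambda=\infty$, use the single curve $f_0(x)=x$ with $\bar k=0$. Then $p_t\equiv0$ and $J\le1+o(1)$.

Lemmas A.1 and A.2, Proposition A.3, and the identity $\Psi(0)=\sigma$ give the matching lower bound for every $\lambda\in[0,\infty]$. Finally, $J^*(U_f,\cdot)$ is nondecreasing and $\Psi$ is continuous on the compact interval $[0,\infty]$, so the convergence is uniform. The two facts about $\Psi$ used here are proved next, independently of this subsection. ∎

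### A.7 Proof of Theorem 2

Write $h$ for differential entropy and $N=e^{2h}/(2\pi e)$ for entropy power. Let $W$ have finite variance and finite entropy. For a tuning curve $f$, we have $h(f(W))=h(W)+\mathbb E\log|f'(W)|$. The Gaussian maximum-entropy bound and Jensen's inequality give $\mathbb Ef(W)^2\cdot\mathbb Ef'(W)^{-2}\ge N(W)$. Hence

$$\tfrac12\,\mathbb E\big[f'(W)^{-2}+f(W)^2\big]\ge\sqrt{N(W)} . \tag{13}$$

**Small $\lambda$.** Consider a design with $v=\operatorname{Var}K$. We use two facts from [18]. Entropy power is superadditive for independent summands, and an integer-valued variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$.

Apply the first fact conditionally on $K$, and average using the convexity of $u\mapsto\log(\sigma^2+e^u)$. With the second fact, this gives

$$N(X\mid K)\ge\sigma^2+\rho^2e^{-2I(Z;K)}\ge\sigma^2+\frac{\rho^2}{2\pi e\,(v+1/12)} .$$

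Applying Eq 13 conditionally on $K$ and using Jensen's inequality again, we get

$$\Psi(\lambda)\ge\inf_{v\ge0}\left\{\sqrt{\sigma^2+\frac{\rho^2}{2\pi e\,(v+1/12)}}+\lambda v\right\}.$$

As $\lambda\to0$, the minimizing $v$ tends to infinity, and the square root becomes $\sigma+(1+o(1))\rho^2/(4\pi e\sigma v)$. Minimizing gives the lower bound in Eq 4.

For the upper bound, let $K$ be the nearest integer to $Z/d$, and let $f_k(x)=(x-dk)/\sqrt\sigma$. Truncating $K$ to finitely many values changes the cost arbitrarily little. As $d\to0$, the value is

$$\sigma+\frac{\mathbb E(Z-dK)^2}{2\sigma}+\lambda\operatorname{Var}K=\sigma+(1+o(1))\left(\frac{d^2}{24\sigma}+\frac{\lambda\rho^2}{d^2}\right).$$

Optimizing $d$ completes the proof of Eq 4. These bounds also show that $\Psi(0)=\sigma$.

**Large $\lambda$: the construction.** Put $a=\lambda-(1-\sigma)^2/2$ and $z_0=\sqrt{2a}$. The Gaussian tail estimate gives

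$$\mathcal S:=\mathbb E\,(Z^2/2-a)_+\sim\rho^2\,\mathbb P(|Z|>z_0)\sim\frac{\rho^3}{\sqrt{\pi\lambda}}\,e^{-a/\rho^2}.$$

Take $K=\operatorname{sgn}(Z)\mathbf 1\{|Z|>z_0\}$, with $f_0(x)=x$ and $f_{\pm1}(x)=(x\mp z_0)/\sqrt\sigma$. Given $Z=z$, the curve $f_0$ costs $(1+\sigma^2+z^2)/2$, whose mean is $1$. For $|z|>z_0$, the selected curve costs $\sigma+(|z|-z_0)^2/(2\sigma)$. Also $\operatorname{Var}K=\mathbb P(|Z|>z_0)$. Hence

$$1-\Psi(\lambda)\ge\mathcal S-\frac{\mathbb E\,(|Z|-z_0)_+^2}{2\sigma}=(1-O(1/\lambda))\,\mathcal S .$$

**Large $\lambda$: the converse.** Take any design with value $\mathcal V\le1$, so that $\operatorname{Var}K\le1/\lambda$. Let $k_0$ be an integer nearest to $\mathbb EK$, and put $\mathcal B=\{K\ne k_0\}$ and $q=\mathbb P(\mathcal B)$. Chebyshev's inequality gives $q\le4/\lambda$. Comparing two independent copies of $K$ gives $\operatorname{Var}K\ge q(1-q)$.

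Each label $k\ne k_0$ has conditional cost at least $\sigma$, by Eq 13 and the independence of $X-Z$ from $(Z,K)$. For the label $k_0$, let $w$ be the density of $X$ given $\mathcal B^c$. Eq 13 and $e^u\ge1+u$ bound its conditional cost below by

$$e^{h(w)-h(\varphi_1)}\ge\frac{1+\mathbb E[X^2\mid\mathcal B^c]}{2}-\mathrm{KL}(w\,\|\,\varphi_1).$$

The Gaussian variables $X$ and $Z$ have correlation $\rho$. Nelson's hypercontractive inequality [19] states that $\|\mathbb E[g(Z)\mid X]\|_2\le\|g(Z)\|_{1+\rho^2}$. Apply it to $g(Z)=\mathbb P(\mathcal B\mid Z)$, noting that $K$ and $X$ are independent given $Z$. With $\nu=2/(1+\rho^2)\in(1,2)$, we obtain

$$\mathrm{KL}(w\,\|\,\varphi_1)\le\chi^2(w\,\|\,\varphi_1)=\frac{\operatorname{Var}\mathbb P(\mathcal B\mid X)}{(1-q)^2}\le\frac{q^\nu}{(1-q)^2}.$$

Combine these bounds and use $\mathbb E[X^2;\mathcal B]=\mathbb E[Z^2;\mathcal B]+\sigma^2q$. For $\lambda\ge8$,

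$$0\le1-\mathcal V\le\mathbb E[Z^2/2-a;\ \mathcal B]+\lambda q^2+2q^\nu . \tag{14}$$

The first term on the right is at most $\mathcal S$. It remains to show that the other two are $o(\mathcal S)$, and we may assume $q>0$. Dividing Eq 14 by $q$ gives $\mathbb E[Z^2/2\mid\mathcal B]\ge a-6$. For $0<\theta<\rho^{-2}$, Jensen's inequality then yields

$$q\,e^{\theta(a-6)}\le\mathbb E\,e^{\theta Z^2/2}<\infty .$$

Choose $\theta$ with $\theta\nu>\rho^{-2}$. Then $\lambda q^2+2q^\nu=o(\mathcal S)$ uniformly over these designs, which proves Eq 5.

**Shape.** As an infimum of nondecreasing affine functions, $\Psi$ is concave and nondecreasing, and hence continuous on $(0,\infty)$. Eqs 4 and 5 give continuity at both endpoints, and show that $\Psi(\lambda)<1$ for all finite $\lambda$. A nondecreasing concave function that never reaches its limit is strictly increasing. ∎

### A.8 Proof of Theorem 3

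Take $\lambda=c_1\ell^2$ for a small constant $c_1>0$, and put $z_0=\sqrt{8\lambda+2}$. Then $z_0\le\ell$ for large $s$. Apply Lemma A.5 with

$$f_0(x)=x,\qquad f_1(x)=x-z_0,\qquad K_t=\mathbf 1\{\hat Z_t>z_0\},\qquad \bar k=0,\qquad \gamma=\tfrac12 .$$

Its hypotheses hold with $g_k=f_k^{-1}$ and $M=2$, so $\varepsilon$ does not depend on $c_1$. The expectation in the lemma equals

$$1+\mathbb E\big[z_0^2/2-z_0Z_t+4\lambda;\ K_t=1\big]\le1-\mathbb P(\hat Z_t>z_0)+z_0\,\mathbb E|\hat Z_t-Z_t| .$$

For large $t$, the last term is $O(\ell/s)$, and $\mathbb P(\hat Z_t>z_0)\ge\mathbb P(Z>z_0+1)-O(s^{-2})$. Using the Gaussian tail estimate and $\ell^2\sim4\log s$, we obtain

$$J^*(U_f,\lambda)\le1-s^{-16c_1/\rho^2+o(1)}+O(s^{-\varepsilon}).$$

On the other hand, Lemmas A.1 and A.2 give $J^*(U_f,\infty)\ge1-O(s^{-\varepsilon})$. Take $\varepsilon$ to be the smaller of the two exponents, and choose $c_1$ so that $16c_1/\rho^2<\varepsilon$. Then $J^*(U_f,\lambda)<J^*(U_f,\infty)$ for all large $s$.

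By Eq 1, this value of $\lambda$ corresponds to $U_b=2\kappa c_1\sqrt{U_f}$. Monotonicity covers all smaller $U_b$, so the theorem holds with $c=2\kappa c_1$. ∎
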